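# Order-Based Structure Learning for Zero-Inflated Counts from Two Observations per Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small heterogeneous datasets can be if their shared causal ordering is to be learned. Each dataset follows its own zero-inflated Poisson directed acyclic graph (DAG) model on $p$ nodes. The union of the graphs has bounded in-degree, and its edges have root-mean-square strength at least $\varepsilon$. If every dataset has at least two observations, a total sample size of order $\varepsilon^{-4}\log p$ is necessary and sufficient to recover all common orderings. Splitting a sample into pairs with unrelated parameters therefore leaves the minimax rate unchanged. With one observation per dataset, recovery is impossible. The union graph has a different threshold: three observations per dataset give the same optimal rate, whereas two require a total sample size of at least $\exp(c\varepsilon^{-1/2})$. Our estimator uses conditional underdispersion, and its order-based score has no spurious local optima under random-to-random moves. In contrast, the summed BIC score can be inconsistent at every fixed dataset size.

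## 1 Introduction

We study causal structure learning from many small datasets of zero-inflated counts. Taskin, Choi and Chang (2026) model each of $K$ datasets by its own zero-inflated Poisson (ZIP) DAG and require only that the graphs share a topological ordering. Their method, ZIO, estimates this ordering by summing BIC scores over datasets. They prove consistency when $K$ and the number of nodes are fixed and every dataset grows. They also observe that accuracy improves with $K$, and attribute this to the accumulation of score gaps.

This raises the question of whether more datasets can replace larger datasets. In a single-cell study, for example, small groups of cells are more plausibly homogeneous than all the cells of one subject. However, each new group brings its own graph and parameters, which cannot be estimated from a few observations. We show that the summed BIC score may then accumulate evidence for the wrong ordering (Section 4.2).

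To overcome this difficulty, we use a signal whose sign does not depend on the parameters. Given non-descendants, the positive part of a node's distribution is a Poisson mixture and is never underdispersed. Given that its Markov blanket takes the value one, a node with a child is strictly underdispersed. This holds whether the edge activates or inhibits, and whether it acts on the Poisson rate or on the zero inflation. The comparison is quadratic in the distribution, so two observations estimate it without bias.

The resulting estimator (Section 3) and our lower bounds (Section 4.1) answer the question as shown in Table 1. The estimator also gives a finite-sample test of the common ordering assumption.

**Table 1.** Minimax total sample size for success probability $0.9$. Here $p\ge3$, $\varepsilon$ is small, and the bounds $d\ge2$ and $B\ge3$ of Section 3.1 are fixed.

| Observations per dataset | Common orderings | Union graph |
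|---|---|---|
| one | impossible | impossible |
| two | $\Theta(\varepsilon^{-4}\log p)$ | at least $\exp(c\varepsilon^{-1/2})$ |
| three or more | $\Theta(\varepsilon^{-4}\log p)$ | $\Theta(\varepsilon^{-4}\log p)$ |

## 2 Preliminaries

### 2.1 Structure learning from counts and from multiple datasets

**Count DAG models.** Park and Raskutti (2015) order the nodes of a Poisson DAG by overdispersion, and Choi, Chapkin and Ni (2020) prove that ZIP DAGs are identifiable. Rolland et al. (2022) find sinks from the curvature of a log-density. Song, Park and Park (2026) develop a curvature criterion for counts and prove consistency given consistent curvature estimates. These works concern a single distribution. Our criterion is also a second difference of a log-probability, but its fixed sign allows pooling over distributions that cannot be estimated individually. The connection between log-concave weights and underdispersion is known for weighted Poisson laws (Kokonendji, Mizère and Balakrishnan, 2008).

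**Joint estimation under a common ordering.** Wang, Segarra and Uhler (2020), Chen et al. (2021), and Chang and Taskin (2026) give high-dimensional guarantees for Gaussian models. The closest is that of Chen et al., who show that the effective sample size can be the total sample size. Their theorem requires at least order $\log K+d\log p$ observations in each dataset, with $d$ a union in-degree, and it requires $K=O(p\log p)$. We adopt their root-mean-square measure of edge strength. In the ZIP model we need two observations per dataset and no restriction on $K$.

**Few observations per environment.** Guo et al. (2023) identify a causal graph from two observations per environment when the mechanisms of different nodes are drawn independently and a faithfulness condition holds. They ask for a method that trades the number of environments against their size. In our setting the parameters are arbitrary deterministic arrays. They may vary together across nodes or not vary at all, and faithfulness is not assumed. To our knowledge, no minimax rate for a shared ordering has been obtained with bounded dataset sizes.

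### 2.2 Notation

Let $[p]=\{1,\dots,p\}$, with $p\ge2$. For an ordering $\sigma\in\mathbb S_p$, write $\sigma^{-1}(j)$ for the position of node $j$ and $P_j^\sigma$ for the set of its predecessors. For a directed graph $G$, let $\mathrm{Pa}_j(G)$ be the parent set of $j$ and $\mathcal L(G)$ the set of topological orderings. A node set is *parent-closed* if it contains the parents of all its members. The *Markov blanket* of $j$ consists of its parents, its children, and the other parents of its children. The event $\mathsf X_T=\mathbf 1$ means that $\mathsf X_i=1$ for every $i\in T$.

## 3 Order-based structure learning by conditional underdispersion

### 3.1 Model specification

There are $K$ independent datasets. Dataset $k$ consists of $n_k$ independent copies of a vector $\mathsf X^{(k)}\in\mathbb N_0^p$ whose law factorizes over a DAG $G^{(k)}$. Given its parents, node $j$ has mass function
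$$
\eta_j\mathbb 1\{a=0\}+(1-\eta_j)e^{-\lambda_j}\lambda_j^a/a!,\qquad a\in\mathbb N_0,
$$
where
$$
\operatorname{logit}\eta_j=\delta_j^{(k)}+\sum_h\alpha_{jh}^{(k)}\mathsf X_h^{(k)},\qquad
\log\lambda_j=\gamma_j^{(k)}+\sum_h\beta_{jh}^{(k)}\mathsf X_h^{(k)}.
$$
Put $\rho_{jh}^{(k)}=(\alpha_{jh}^{(k)})^2+(\beta_{jh}^{(k)})^2$. The edge $h\to j$ belongs to $G^{(k)}$ exactly when $\rho_{jh}^{(k)}>0$.

Let $N=\sum_kn_k$ and $w_k=n_k/N$. The union graph $G^\cup=\bigcup_kG^{(k)}$ satisfies $\mathcal L(G^\cup)=\bigcap_k\mathcal L(G^{(k)})$. We fix $d\ge1$, $B\ge3$ and $0<\varepsilon\le1$.

**Assumption 1 (Common ordering).** The graph $G^\cup$ is acyclic and has in-degree at most $d$.

**Assumption 2 (Boundedness).** For all $j$ and $k$,
$$
|\delta_j^{(k)}|+|\gamma_j^{(k)}|+\sum_h\big(|\alpha_{jh}^{(k)}|+|\beta_{jh}^{(k)}|\big)\le B,
\qquad \mathbb E\,\mathsf X_j^{(k)}\le B.
$$

**Assumption 3 (Average edge strength).** Every edge $h\to j$ of $G^\cup$ satisfies $\sum_kw_k\rho_{jh}^{(k)}\ge\varepsilon^2$.

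For given $p$ and $n_1,\dots,n_K$, let $\mathcal M(d,B,\varepsilon)$ be the class defined by these assumptions. Out-degrees are unrestricted. An edge may change sign across datasets or be absent from most of them.

**Ordering estimation.** For $j\notin T$, define
$$
u_{j,T}^{(k)}(a)=\mathbb P\big(\mathsf X_j^{(k)}=a,\ \mathsf X_T^{(k)}=\mathbf 1\big),\qquad
D_j^{(k)}(T)=2u_{j,T}^{(k)}(2)^2-3u_{j,T}^{(k)}(1)\,u_{j,T}^{(k)}(3).
$$
This quantity vanishes when the three probabilities are proportional to Poisson probabilities. We refer to a positive value as underdispersion.

**Lemma 1.** *Under Assumption 2, there is $c_*=c_*(d,B)>0$ such that the following hold for every $k$.*

1. *If $T$ contains no descendant of $j$ in $G^{(k)}$, then $D_j^{(k)}(T)\le0$.*
2. *Let $A$ be parent-closed in $G^\cup$, and let $j\to c$ be an edge of the induced graph $G^\cup[A]$. If the Markov blanket $T$ of $j$ in $G^\cup[A]$ has at most $2d$ nodes, then $D_j^{(k)}(T)\ge c_*\rho_{cj}^{(k)}$.*

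Let $m_a^{(k)}$ count the observations in dataset $k$ with $\mathsf X_j=a$ and $\mathsf X_T=\mathbf 1$. When every $n_k\ge2$,
$$
\widehat D_j(T)=\sum_kw_k\,\frac{2m_2^{(k)}(m_2^{(k)}-1)-3m_1^{(k)}m_3^{(k)}}{n_k(n_k-1)}
$$
is unbiased for $\sum_kw_kD_j^{(k)}(T)$. For an error level $\zeta\in(0,1)$, set
$$
t=\sqrt{40N^{-1}\log(4p^{2d+2}/\zeta)}.
$$
Call $j$ *flagged under* $\sigma$ if $\widehat D_j(T)>t$ for some $T\subseteq P_j^\sigma$ with $|T|\le2d$. Let $\widehat{\mathcal L}$ be the set of orderings with no flagged node. Its construction uses neither $B$ nor $\varepsilon$.

**Union graph estimation.** For distinct $h,j\notin S$, write $R_a=u_{h,S}^{(k)}(a)$ and $Q_a=u_{h,S\cup\{j\}}^{(k)}(a)$, and define
$$
H_{hj}^{(k)}(S)=R_1Q_2Q_3+Q_1Q_2R_3-2Q_1R_2Q_3.
$$
When $n_k\ge3$, replacing probabilities by counts and dividing by $n_k(n_k-1)(n_k-2)$ gives an unbiased estimate. Let $\widehat H_{hj}(S)$ be the average of these estimates with weights $w_k$. The graph $\widehat G_\sigma$ contains $h\to j$ if $h\in P_j^\sigma$ and
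$$
\min_S\max_{S'}\widehat H_{hj}(S\cup S')>t,
$$
where $S$ and $S'$ range over subsets of $P_j^\sigma\setminus\{h\}$ of size at most $d$.

**Theorem 1.** *There is $C(d,B)<\infty$ with the following property. Suppose that Assumptions 1–3 hold, every $n_k\ge2$, and*
$$
N\ge C(d,B)\,\varepsilon^{-4}\log(p/\zeta).\tag{1}
$$
*Then, with probability at least $1-\zeta$:*

1. *$\widehat{\mathcal L}=\bigcap_k\mathcal L(G^{(k)})$.*
2. *If every $n_k\ge3$, then $\widehat G_\sigma=G^\cup$ for all $\sigma\in\widehat{\mathcal L}$.*

Section A of the supplement contains the proofs. If all $\beta_{jh}^{(k)}\le0$, as in the simulations of Taskin et al. (2026), one can take $C(d,B)=e^{O(d)}$ for fixed $B$.

Part of the guarantee survives misspecification. Call a Bayesian network, possibly with hidden nodes, *mixed Poisson* if each observed node satisfies
$$
a!\,\mathbb P(\mathsf X_j=a\mid\text{parents})=\int\lambda^a\,d\mu(\lambda),\qquad a=1,2,3,\tag{2}
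$$
for a nonnegative measure $\mu$ on $(0,\infty)$ depending on the parents. This includes ZIP and zero-inflated negative binomial models with arbitrary links.

**Corollary 1.** *Suppose that every $n_k\ge2$.*

1. *If the datasets come from mixed Poisson networks, then with probability at least $1-\zeta$, the set $\widehat{\mathcal L}$ contains every ordering that respects the ancestral relations of all $K$ networks.*
2. *Suppose that the ZIP model, Assumptions 2–3 and (1) hold, and that every Markov blanket in $G^\cup$ has at most $2d$ nodes. If no common ordering exists, then $\mathbb P(\widehat{\mathcal L}=\emptyset)\ge1-\zeta$.*

**Remark 1.** Rejecting when $\widehat{\mathcal L}=\emptyset$ is thus a level-$\zeta$ test of the common ordering assumption at every sample size. Wang, Kolar and Drton (2023) construct confidence sets for the ordering of a single structural equation model by inverting goodness-of-fit tests. Part 1 is a guarantee of this kind that holds simultaneously over orderings and allows hidden confounding.

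### 3.2 Hill climbing with random-to-random moves

The move $\mathrm{R2R}(\sigma,i,m)$ removes the node in position $i$ and reinserts it in position $m$. The search of Taskin et al. (2026) proposes distinct positions uniformly and accepts strict improvements. We apply it to the underdispersion score
$$
\mathrm{UDS}(\sigma)=-\sum_{j\text{ flagged under }\sigma}\sigma^{-1}(j),
$$
which is zero exactly on $\widehat{\mathcal L}$.

**Theorem 2.** *For any data with $\widehat{\mathcal L}\ne\emptyset$, every $\sigma\notin\widehat{\mathcal L}$ has an R2R neighbor with a strictly larger score. From any initial ordering, the expected number of proposals needed to reach $\widehat{\mathcal L}$ is at most $p^4/2$.*

A local optimum with a negative score therefore certifies that $\widehat{\mathcal L}$ is empty. All the statistics can be computed in $O(Ndp^{2d+2})$ operations, so the procedure runs in expected polynomial time for fixed $d$.

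## 4 Limits of learning from small datasets

### 4.1 Minimax lower bounds

**On the ordering.** Both the dataset size and the total sample size in part 1 of Theorem 1 are needed.

**Theorem 3.** *Let $\widehat\sigma$ be any estimator, and let $\mathfrak p$ be the infimum of $\mathbb P\{\widehat\sigma\in\mathcal L(G^\cup)\}$ over $\mathcal M(d,B,\varepsilon)$.*

1. *If every $n_k=1$, then $\mathfrak p\le1/p!$ for every $K$.*
2. *There is an absolute constant $C_0$ such that, for all $n_1,\dots,n_K$,*
$$
\mathfrak p\le\big(1-\tfrac14e^{-C_0N\varepsilon^4}\big)^{\lfloor p/2\rfloor}.
$$
*In particular, if $\mathfrak p\ge1-\zeta$ and $\zeta\le0.1$, then $N\ge c\,\varepsilon^{-4}\log(p/\zeta)$ for an absolute constant $c>0$.*

Part 2 includes $K=1$. Hence $N/2$ heterogeneous pairs have the same minimax rate as $N$ observations from one DAG.

**On the union graph.** Two observations per dataset reveal all common orderings, and therefore the transitive closure of $G^\cup$. Separating direct from mediated effects is much harder.

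**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $p\ge3$, $d\ge2$, $\varepsilon\le\varepsilon_0$, and $n_k=2$ for all $k$. If an estimator equals $G^\cup$ with probability at least $0.9$ throughout $\mathcal M(d,B,\varepsilon)$, then*
$$
N\ge\exp(c\,\varepsilon^{-1/2}).
$$

A third observation per dataset thus reduces the dependence on $1/\varepsilon$ from superpolynomial to quartic. The proof builds a population of subgraphs of $1\to2\to3$ that, observed in pairs, imitates a population in which some datasets contain $1\to3$.

### 4.2 Inconsistency of the joint likelihood score

The score used by ZIO is
$$
\mathrm{JOBS}(\sigma)=\sum_k\sum_j\max_{S\subseteq P_j^\sigma}\Big\{2\widehat\ell_j^{(k)}(S)-c_0(2|S|+2)\log n_k\Big\},
$$
with $c_0=1$ in its experiments. Here $\widehat\ell_j^{(k)}(S)$ is the maximized ZIP log-likelihood of node $j$ with parent set $S$, read as a supremum when no maximizer exists.

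**Theorem 5.** *Fix $n\ge2$ and $c_0\ge1$. For every sufficiently small $\varepsilon$, there is a ZIP model with graph $1\to2$, satisfying Assumptions 1–3, with the following property. If all datasets have size $n$ and follow this model, then almost surely $\mathrm{JOBS}(2,1)>\mathrm{JOBS}(1,2)$ for all large $K$.*

**Remark 2.** This is an incidental-parameter effect in the sense of Neyman and Scott (1948). It does not conflict with the fixed-$K$ consistency of ZIO. On the same data, Theorem 1 recovers the ordering.

## 5 Limitations

**Constants and sparsity.** The rates are optimal in $\varepsilon$, $p$ and $\zeta$ for fixed $d$ and $B$. Conditioning on $\mathsf X_T=\mathbf 1$ discards much of the data, and our constant grows faster than exponentially in $d$ when positive $\beta$ coefficients are allowed. Independently drawn edge sets have a dense union when $K$ is large. Taking $d=p-1$ covers this case, but gives no useful high-dimensional bound. We report no experiments.

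**Scope of the guarantees.** The comparison with a homogeneous sample is a worst-case statement, and particular models may be easier to learn. Theorem 4 has no matching upper bound. Theorem 2 concerns UDS, so the question of Taskin et al. (2026) about local optima of the likelihood score remains open.

# Supplementary material

## A Proofs

### A1 Proof of Lemma 1

We fix a dataset and suppress $k$. We first establish two auxiliary bounds.

**Overlap.** For each $m$ there is $\kappa_m=\kappa_m(B)\in(0,1]$ such that
$$
\mathbb P(\mathsf X_U=x_U)\ge\kappa_m\qquad\text{if }|U|\le m\text{ and }x_U\in\{1,2,3\}^U.\tag{A1}
$$
Take $\kappa_0=1$ and proceed by induction. Let $i$ be the last member of $U$ in a topological ordering of this dataset's graph. The event $E$ that the other coordinates in $U$ take their prescribed values has probability at least $\kappa_{m-1}$.

The variable $Z=\sum_h(|\alpha_{ih}|+|\beta_{ih}|)\mathsf X_h$ has mean at most $B^2$. By Markov's inequality, $E\cap\{Z\le2B^2/\kappa_{m-1}\}$ has probability at least $\kappa_{m-1}/2$. This event is determined by predecessors of $i$. On it, both linear predictors of node $i$ have absolute value at most $B+2B^2/\kappa_{m-1}$. The conditional probability of $\mathsf X_i=x_i$ is therefore bounded below by a positive constant depending only on $m$ and $B$. This proves (A1).

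If all $\beta_{jh}\le0$, the constant improves. Let $\mathsf Y$ be generated from the network with the coordinates in $U$ held at $x_U$. Writing $p_i$ for the conditional mass functions,
$$
\mathbb P(\mathsf X_U=x_U)=\mathbb E\prod_{i\in U}p_i(x_i\mid\mathsf Y_{\mathrm{Pa}_i}).
$$
All rates are at most $e^B$, and so are the means of the $\mathsf Y_h$. If $z$ and $z'$ are the two predictors of node $i$, then $-\log p_i\le\log12+e^B+|z|+3|z'|$, whose mean is bounded in terms of $B$. Jensen's inequality allows $\kappa_m=e^{-O(m)}$ for fixed $B$.

**Curvature.** Let $s(a)$ be the conditional probability that $\mathsf X_c=1$ when its union parent $j$ equals $a$ and its other parents equal one. Extend $s$ to $a\in[1,3]$ by the model formula:
$$
\log s(a)=-\log(1+e^{z})+z'-e^{z'}.
$$
Here $z$ and $z'$ are affine in $a$ with slopes $\alpha_{cj}$ and $\beta_{cj}$, and $|z|,|z'|\le3B$. With $\omega=e^{-3B}/4$,
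$$
(\log s)''=-\alpha_{cj}^2\frac{e^z}{(1+e^z)^2}-\beta_{cj}^2e^{z'}\le-\omega\rho_{cj}.
$$
Consequently,
$$
s(1)s(3)\le e^{-\omega\rho_{cj}}s(2)^2.\tag{A2}
$$

Set $\kappa=\kappa_{2d+2}$ and $c_*=\kappa^3\omega$. Write $q(a)=a!\,u_{j,T}(a)$, so that $2D_j(T)=q(2)^2-q(1)q(3)$.

**Part 1.** We argue for any mixed Poisson network. Since $T$ consists of non-descendants, the local Markov property and (2) give
$$
q(a)=\mathbb E\Big[\mathbb 1\{\mathsf X_T=\mathbf 1\}\int\lambda^a\,d\mu(\lambda)\Big],\qquad a=1,2,3.
$$
The Cauchy–Schwarz inequality yields $q(2)^2\le q(1)q(3)$.

**Part 2.** Because $A$ is parent-closed, the mass function of $\mathsf X_A$ is the product of the conditional mass functions of its nodes. Only the factors of $j$ and of its children in $G^\cup[A]$ can involve $x_j$, and they depend only on $(x_j,x_T)$. Setting $x_T=\mathbf 1$ and summing over the remaining coordinates gives
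$$
q(a)=b\,\lambda^a\prod_{c'}s_{c'}(a),\qquad a=1,2,3.
$$
Here $b,\lambda>0$ do not depend on $a$, and the product runs over those children. Each $s_{c'}$ satisfies (A2), including when the edge is absent from this dataset. Hence $q(1)q(3)\le e^{-\omega\rho_{cj}}q(2)^2$. Since $q(2)\ge2\kappa$ and $\omega\rho_{cj}\le\omega B^2\le1$,
$$
D_j(T)\ge2\kappa^2(1-e^{-\omega\rho_{cj}})\ge\kappa^2\omega\rho_{cj}\ge c_*\rho_{cj}.\qquad\blacksquare
$$

### A2 Proof of Theorem 1

**Concentration.** Each dataset contributes a U-statistic to $\widehat D$ and, when $n_k\ge3$, to $\widehat H$. The symmetrized kernels have orders two and three, and take values in $[-3/2,2]$ and $[-2,2]$, respectively.

For a U-statistic $V$ of order $r$ whose kernel has range at most $4$, Hoeffding (1963, Section 5) gives
$$
\mathbb Ee^{\theta(V-\mathbb EV)}\le\exp\{2\theta^2/\lfloor n/r\rfloor\}.
$$
For $r\le3$ and $n\ge r$, we have $\lfloor n/r\rfloor\ge n/5$. By independence and the identity $\sum_kw_k^2/n_k=1/N$, each centered pooled statistic has moment generating function at most $e^{10\theta^2/N}$. It therefore deviates from its mean by more than $t$ with probability at most $2e^{-Nt^2/40}$.

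There are at most $2p^{2d+2}$ statistics. The event $\mathcal E$ that all those defined lie within $t$ of their means thus has probability at least $1-\zeta$. Choose $C(d,B)$ so that (1) implies $c_*\varepsilon^2>2t$. We work on $\mathcal E$.

**Part 1.** If $\sigma\in\mathcal L(G^\cup)$, then $P_j^\sigma$ contains no descendant of $j$ in any dataset. Lemma 1 gives $\widehat D_j(T)\le t$ for every admissible $T\subseteq P_j^\sigma$, so $\sigma\in\widehat{\mathcal L}$.

Now let $\sigma\notin\mathcal L(G^\cup)$. Let $j$ be the last node in $\sigma$ that has a union child among its predecessors. The set $A_0=P_j^\sigma\cup\{j\}$ is parent-closed, because a parent outside it would be a later node with the same property.

Among the children of $j$ in $A_0$, let $c$ come first in a topological ordering of $G^\cup$. Let $A\subseteq A_0$ consist of $c$ and its ancestors in $G^\cup$. Then $A$ is parent-closed, and $c$ is the only child of $j$ in $A$. The Markov blanket of $j$ in $G^\cup[A]$ is
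$$
T=\mathrm{Pa}_j(G^\cup)\cup\{c\}\cup\big(\mathrm{Pa}_c(G^\cup)\setminus\{j\}\big).
$$
It is contained in $P_j^\sigma$ and has at most $2d$ nodes. Lemma 1 and Assumption 3 give $\widehat D_j(T)\ge c_*\varepsilon^2-t>t$. Thus $j$ is flagged and $\sigma\notin\widehat{\mathcal L}$.

**Part 2.** Let $\sigma\in\mathcal L(G^\cup)$ and $h\in P_j^\sigma$. Suppose that
$$
\mathrm{Pa}_j(G^\cup)\setminus\{h\}\subseteq U\subseteq P_j^\sigma\setminus\{h\},\qquad|U|\le2d.
$$
In the definition of $H_{hj}^{(k)}(U)$, the ratio $s(a)=Q_a/R_a$ is then the model probability that $\mathsf X_j=1$ when $\mathsf X_h=a$ and all other parents equal one. Moreover,
$$
H_{hj}^{(k)}(U)=Q_1Q_2Q_3\Big\{\frac1{s(1)}+\frac1{s(3)}-\frac2{s(2)}\Big\}.
$$

If $h\to j\notin G^\cup$, then $s$ is constant and this expression vanishes for every $k$. Taking $S=\mathrm{Pa}_j(G^\cup)$ gives $\widehat H_{hj}(S\cup S')\le t$ for all $S'$, so the edge is excluded.

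If $h\to j\in G^\cup$, the arithmetic–geometric mean inequality and (A2) give
$$
\frac1{s(1)}+\frac1{s(3)}\ge\frac2{s(2)}e^{\omega\rho_{jh}^{(k)}/2}\ge\frac2{s(2)}+\omega\rho_{jh}^{(k)}.
$$
By (A1), $H_{hj}^{(k)}(U)\ge c_*\rho_{jh}^{(k)}$. For any $S$, the choice $S'=\mathrm{Pa}_j(G^\cup)\setminus\{h\}$ therefore gives $\widehat H_{hj}(S\cup S')>t$, so the edge is included. $\blacksquare$

### A3 Proof of Corollary 1

The bound $\mathbb P(\mathcal E)\ge1-\zeta$ uses only the sampling scheme, and part 1 of Lemma 1 was proved for mixed Poisson networks. Together they give the first claim.

For the second claim, every ordering $\sigma$ violates an edge of $G^\cup$. Define $j$ and the parent-closed set $A_0$ as in Section A2. The Markov blanket of $j$ in $G^\cup[A_0]$ lies in $P_j^\sigma$ and has at most $2d$ nodes. Part 2 of Lemma 1 does not require $G^\cup$ to be acyclic. Applied with $A=A_0$, it shows that $j$ is flagged on $\mathcal E$. $\blacksquare$

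### A4 Proof of Theorem 2

We use a last-position exchange, as in Lawler (1973). Fix $\tau\in\widehat{\mathcal L}$ and $\sigma\notin\widehat{\mathcal L}$. Let $m$ be the last flagged position of $\sigma$, and put $A=\{\sigma_1,\dots,\sigma_m\}$. Let $\sigma_i$ be the member of $A$ that comes last in $\tau$.

Removing predecessors cannot create a flag. Since $A\setminus\{\sigma_i\}\subseteq P_{\sigma_i}^\tau$, the node $\sigma_i$ is unflagged when its predecessor set is $A\setminus\{\sigma_i\}$. In particular, $i<m$.

Apply $\mathrm{R2R}(\sigma,i,m)$. The moved node is now unflagged. The nodes in positions $i+1,\dots,m$ each lose a predecessor and move one place earlier, and all other nodes are unaffected. No penalty increases, and the penalty of $\sigma_m$ falls by at least one.

The score is an integer in $[-p(p+1)/2,0]$. While it is negative, each proposal improves it with probability at least $1/\{p(p-1)\}$. The expected number of proposals is at most $p^2(p^2-1)/2$. $\blacksquare$

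### A5 Proof of Theorem 3

Let $\pi_\lambda$ be the Poisson mass function and $\mathbb 1_0$ the point mass at zero. Put
$$
f_\lambda=(\mathbb 1_0+\pi_\lambda)/2,\qquad\psi_\lambda=(\mathbb 1_0-\pi_\lambda)/2,
$$
and omit the subscript when $\lambda=1$. The ZIP law with logit $z$ and rate $\lambda$ is
$$
f_\lambda+\tanh(z/2)\,\psi_\lambda.\tag{A3}
$$

**Part 1.** For $\sigma\in\mathbb S_p$, give every dataset the path $\sigma_1\to\dots\to\sigma_p$. Set each edge's $\alpha$ coefficient to $\pm\varepsilon$ and all other parameters to zero. Every choice of signs belongs to $\mathcal M(d,B,\varepsilon)$ and has the unique ordering $\sigma$.

Draw the signs independently and uniformly over edges and datasets. By (A3), each conditional factor averages to $f$. The data then have law $f^{\otimes pK}$, whatever $\sigma$ is. The success probability averaged over $\sigma$ and the signs equals $1/p!$.

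**Part 2.** Let $g_z$ be the ZIP law with logit $-z$ and rate $e^z$, so that $g_0=f$. Explicitly,
$$
\log g_z(y)=
\begin{cases}
-\log(1+e^{-z})-e^z+zy-\log y!,&y\ge1,\\
-\log(1+e^{-z})+\log(e^{-z}+e^{-e^z}),&y=0.
\end{cases}
$$
In both cases the derivative at $z=0$ is $y-\frac12$.

The second derivative of $\log(e^{-z}+e^{-e^z})$ has the form $-be^z+b(1-b)(e^z-1)^2$ with $b\in(0,1)$. It follows that $|\partial_z^2\log g_z(y)|\le e^{1/2}+\frac14<2$ for all $y$ and all $z\le\frac12$. Hence
$$
\big|\log g_z(y)-\log f(y)-z(y-\tfrac12)\big|\le z^2,\qquad z\le\tfrac12.\tag{A4}
$$

Define
$$
P(x,y)=f(x)\,g_{-\varepsilon(x-1/2)}(y),\qquad Q(x,y)=P(y,x).
$$
These are ZIP DAGs with opposite edges. The child has $\alpha=\varepsilon$, $\beta=-\varepsilon$, $\delta=-\varepsilon/2$ and $\gamma=\varepsilon/2$, and all rates are at most $e^{1/2}$. Assumptions 1–3 hold for both.

The first-order term $-\varepsilon(x-\frac12)(y-\frac12)$ in (A4) is symmetric in $x$ and $y$, so
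$$
|\log(P/Q)|\le\varepsilon^2\{(x-\tfrac12)^2+(y-\tfrac12)^2\}.
$$
By symmetry and the inequality $|P-Q|\le\frac12(P+Q)|\log(P/Q)|$,
$$
\mathrm{KL}(P\Vert Q)=\tfrac12\sum(P-Q)\log(P/Q)\le\tfrac12\mathbb E_P\log^2(P/Q)\le C_0\varepsilon^4.
$$
The last step holds because bounded rates give bounded fourth moments.

Form $m=\lfloor p/2\rfloor$ disjoint node pairs, giving any leftover node the law $f$. Assign $P$ or $Q$ to each pair independently and uniformly, and use the same model in all datasets. A correct ordering determines all $m$ assignments.

The Bretagnolle–Huber inequality states that $\sum\min(P',Q')\ge\frac12e^{-\mathrm{KL}(P'\Vert Q')}$ for any two laws (Tsybakov, 2009, Lemma 2.6). The Bayes error for one pair is therefore at least $\frac14e^{-C_0N\varepsilon^4}$. The pairs are independent and the posterior factorizes, so the optimal probability of getting every assignment right is the product of the individual optimal probabilities. This proves the displayed bound.

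If $\mathfrak p\ge1-\zeta$, then $\frac m4e^{-C_0N\varepsilon^4}\le-\log(1-\zeta)\le2\zeta$. Thus $C_0N\varepsilon^4\ge\log\{m/(8\zeta)\}$. For $\zeta\le0.1$, the right side is at least a constant multiple of $\log(p/\zeta)$. $\blacksquare$

### A6 Proof of Theorem 4

We construct two priors from a signed measure obtained by duality with polynomials, following the general approach of Lepski, Nemirovski and Spokoiny (1999). For a function $g$, write $g^{\otimes2}(v,v')=g(v)g(v')$. The letter $C$ denotes absolute constants. Nodes other than $1,2,3$ are isolated and have law $f$.

**A differential identity.** For $r\in\{2,3\}$, define $b_r>0$ by $\cosh2b_r=r$. Let $I=[-\frac14,\frac14]$. For $\theta=(r,x)\in\{2,3\}\times I$, put
$$
\lambda(\theta)=e^{-x},\qquad
t_\theta(v)=\tanh\big(b_r+\tfrac12xv\sinh2b_r\big),\qquad
\Phi_{r,x}=\frac{2\,\psi_{\lambda(\theta)}\,t_\theta}{\tanh b_r}.
$$
For fixed $v$ and for $x$ near zero, $\Phi_{r,x}(v)=\mathbb 1_0(v)-\pi(v)e^{\varphi(x)}$, where
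$$
\varphi(x)=1-e^{-x}-xv+\log\{t_\theta(v)/\tanh b_r\}.
$$
Since $(\log\tanh z)'=2/\sinh2z$, we have $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''(0)=-1-rv^2$. At $x=0$, therefore,
$$
\Phi=2\psi,\qquad\partial_x\Phi=-\pi,\qquad\partial_x^2\Phi=r\chi,\qquad\text{where }\chi(v)=v^2\pi(v).
$$
For $\Gamma_r(x)=\Phi_{r,x}^{\otimes2}$, this gives
$$
\begin{aligned}
\Gamma_r(0)&=4\psi^{\otimes2},\\
\Gamma_r'(0)&=-2(\pi\otimes\psi+\psi\otimes\pi),\\
\Gamma_r''(0)&=2\pi^{\otimes2}+2r(\chi\otimes\psi+\psi\otimes\chi).
\end{aligned}
$$
Because $f=\psi+\pi$,
$$
f^{\otimes2}=\tfrac14\Gamma_2(0)-\tfrac12\Gamma_2'(0)+\tfrac32\Gamma_2''(0)-\Gamma_3''(0).\tag{A5}
$$

**Replacing derivatives by a signed measure.** We claim that for every integer $L\ge1$, there is a signed measure $\nu$ on $\{2,3\}\times I$ with total variation $\|\nu\|\le CL^2$ and
$$
\Big\|f^{\otimes2}-\int(\psi_{\lambda(\theta)}t_\theta)^{\otimes2}\,d\nu(\theta)\Big\|_1\le Ce^{-\sqrt L}.\tag{A6}
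$$

Write the right side of (A5) as $J_2(\Gamma_2)+J_3(\Gamma_3)$, where $J_2(g)=\frac14g(0)-\frac12g'(0)+\frac32g''(0)$ and $J_3(g)=-g''(0)$. Bernstein's inequality bounds the derivative of a trigonometric polynomial of degree $L$ by $L$ times its supremum. For a polynomial $g$ of degree at most $L$, applying it to $y\mapsto g(\frac14\sin y)$ gives
$$
|g'(0)|\le4L\sup_I|g|,\qquad|g''(0)|\le16L^2\sup_I|g|.
$$
By the Hahn–Banach and Riesz theorems, there are signed measures $\mu_r$ on $I$, with $\|\mu_r\|\le CL^2$, that agree with $J_r$ on these polynomials.

Fix $v,v'$ and put $m=1+v+v'$. Consider the filled ellipse with foci $\pm\frac14$ and semiaxes $\frac14\cosh(1/m)$ and $\frac14\sinh(1/m)$. On it, $|e^{-x}|\le2$. The arguments of $\tanh$ in $t_\theta(v)$ and $t_\theta(v')$ have imaginary part at most $\frac12$ in absolute value, so $\tanh$ is analytic there with modulus at most one. Hence $g(x)=\Gamma_r(x)(v,v')$ is analytic on the ellipse and bounded by
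$$
M=C\,2^m/(v!\,v'!).
$$

These two properties imply that the Chebyshev coefficients of $g$ on $I$ satisfy $|a_l|\le2Me^{-l/m}$ (Trefethen, 2013, Theorem 8.1). The Chebyshev series converges uniformly in a complex neighborhood of $I$, so $J_r$ can be applied termwise. On the Chebyshev polynomial of degree $l$, the functionals $J_r$ and $\mu_r$ agree if $l\le L$ and differ by at most $Cl^2$ otherwise. Using $l/m+m\ge2\sqrt l$,
$$
\Big|J_r(g)-\int g\,d\mu_r\Big|\le CMe^m\sum_{l>L}l^2e^{-2\sqrt l}\le C\frac{(2e)^m}{v!\,v'!}\,e^{-\sqrt L}.
$$
The last factor depending on $(v,v')$ is summable. Taking $d\nu(r,x)=4\tanh^{-2}(b_r)\,d\mu_r(x)$ proves (A6).

**The models.** Let $\tau(u)=\tanh(u/2)$. Each dataset draws independent uniform signs $\xi,\xi'$, shared by its two observations. Write $u,v,w$ for the values of nodes $1,2,3$. For $a,b\in\{0,1\}$, define the models
$$
\begin{aligned}
M_{ab}^\theta&:\quad f(u)\,\{f_{\lambda(\theta)}(v)+a\xi\tau(u)\psi_{\lambda(\theta)}(v)\}\,\{f(w)+b\xi't_\theta(v)\psi(w)\},\\
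M_{\rm dir}&:\quad f(u)\,f(v)\,\{f(w)+\xi\tau(u)\psi(w)\},\\
M_\emptyset&:\quad f(u)\,f(v)\,f(w).
\end{aligned}
$$
Also let $M_{\rm ch}$ be the chain $1\to2\to3$ with both $\alpha$ coefficients equal to one and all other parameters zero.

By (A3), these are ZIP DAG models for every choice of signs. They satisfy Assumption 2, since the rates are at most $e^{1/4}$ and the coefficient sums are at most $2b_3+\frac14\sinh2b_3<3$. Only $M_{\rm dir}$ contains $1\to3$. The others use subgraphs of $1\to2\to3$.

Let $\Lambda(M)$ be the law of two observations from $M$, averaged over the signs. Terms that are linear in a sign vanish. With the three tensor factors indexed by the three nodes,
$$
\begin{aligned}
\Lambda(M_{\rm dir})-\Lambda(M_\emptyset)&=(f\tau)^{\otimes2}\otimes f^{\otimes2}\otimes\psi^{\otimes2},\\
\sum_{a,b}(-1)^{a+b}\Lambda(M_{ab}^\theta)&=(f\tau)^{\otimes2}\otimes(\psi_{\lambda(\theta)}t_\theta)^{\otimes2}\otimes\psi^{\otimes2}.
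\end{aligned}\tag{A7}
$$

**The priors.** Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition and put $Z=1+2\|\nu\|$. Writing $[M]$ for unit mass on $M$, define probability measures $\Pi_0$ and $\Pi_1$ by
$$
\begin{aligned}
2Z\,\Pi_0&=Z[M_{\rm ch}]+[M_\emptyset]+\int([M_{00}^\theta]+[M_{11}^\theta])\,d\nu^++\int([M_{01}^\theta]+[M_{10}^\theta])\,d\nu^-,\\
2Z\,\Pi_1&=Z[M_{\rm ch}]+[M_{\rm dir}]+\int([M_{00}^\theta]+[M_{11}^\theta])\,d\nu^-+\int([M_{01}^\theta]+[M_{10}^\theta])\,d\nu^+.
\end{aligned}
$$
Since $\|f\tau\|_1\le1$ and $\|\psi\|_1\le1$, (A6) and (A7) show that the induced laws of one dataset differ by at most $Ce^{-\sqrt L}$ in total variation. If the $K$ models are drawn independently, the laws of all the data differ by at most $CKe^{-\sqrt L}$.

Take $L=\lfloor c_1/\varepsilon\rfloor$. For sufficiently small absolute constants $c_1$ and $\varepsilon_0$, we have $L\ge1$ and $1/(2Z)\ge2\varepsilon^2$.

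Suppose that an estimator succeeds with probability at least $0.9$ throughout the class. The union graph determines a correct ordering, so part 2 of Theorem 3 gives $2K=N\ge c\varepsilon^{-4}$. After reducing $\varepsilon_0$, we may thus assume $K\varepsilon^2\ge100$. By Chebyshev's inequality, a model of prior probability at least $2\varepsilon^2$ is then drawn at least $K\varepsilon^2$ times, except with probability at most $0.02$.

Apply this to $M_{\rm ch}$ under both priors and to $M_{\rm dir}$ under $\Pi_1$. Under either prior, with probability at least $0.96$, the collection belongs to $\mathcal M(d,B,\varepsilon)$ and its union contains $1\to3$ exactly when the prior is $\Pi_1$. The estimator therefore includes $1\to3$ with probability at least $0.86$ under $\Pi_1$ and at most $0.14$ under $\Pi_0$.

It follows that $CKe^{-\sqrt L}\ge0.72$. For small $\varepsilon$, this gives $N\ge\exp(c\varepsilon^{-1/2})$. $\blacksquare$

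### A7 Proof of Theorem 5

Let $x,y\in\mathbb N_0^n$ be the two columns of a dataset. Let $g(y\mid x)\ge0$ be the gain in maximized log-likelihood from adding $x$ as a parent of $y$. The dataset contributes $2\Delta(x,y)$ to $\mathrm{JOBS}(1,2)-\mathrm{JOBS}(2,1)$, where
$$
\Delta(x,y)=\{g(y\mid x)-c_0\log n\}_+-\{g(x\mid y)-c_0\log n\}_+.
$$
Log-likelihoods are nonpositive, so $g(y\mid x)\le-\sum_i\log f(y_i)$. Hence $|\Delta|\le C\sum_i(1+x_i^2+y_i^2)$.

We first show that $\mathbb E\Delta\ne0$ for some model with independent nodes. A ZIP mass function can be written as
$$
p(a)=p(0)\,r^{\mathbb 1\{a>0\}}\lambda^a/a!,\qquad r=(1-\eta)e^{-\lambda}/p(0),
$$
and $(\delta,\gamma)\mapsto(r,\lambda)$ is a homeomorphism from $\mathbb R^2$ onto $(0,1)\times(0,\infty)$. Under independence,
$$
\frac{\mathbb E\Delta}{p_1(0)^np_2(0)^n}
=\sum_{x,y}\frac{\Delta(x,y)}{\prod_ix_i!\,y_i!}\,
r_1^{\|x\|_0}\lambda_1^{\|x\|_1}r_2^{\|y\|_0}\lambda_2^{\|y\|_1},\tag{A8}
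$$
where $\|\cdot\|_0$ counts nonzero entries. This power series converges everywhere.

Consider the coefficient of $r_1\lambda_1r_2^n\lambda_2^s$. Every contributing $x$ is a unit vector. Its likelihood under any ZIP regression is at most $\sup_\lambda\lambda e^{-\lambda}=e^{-1}$. Without a parent, letting $\eta\to0$ with $\lambda=1/n$ gives likelihood $e^{-1}/n$. Thus $g(x\mid y)\le\log n\le c_0\log n$, and every contribution to the coefficient is nonnegative.

For $x=(1,0,\dots,0)$ and $y=(s-n+1,1,\dots,1)$, the parentless supremum for $y$ is the Poisson likelihood at rate $s/n$. Fitting the two values of $y$ separately gives
$$
g(y\mid x)\ge(s-n+1)\log(s-n+1)-s\log(s/n),
$$
which tends to infinity with $s$. The coefficient is therefore positive for large $s$.

It follows that (A8) vanishes on no open set, so $\mathbb E\Delta\ne0$ for some intercepts in $(-1,1)^4$. Exchanging the two nodes changes the sign of $\Delta$, and we may assume $\mathbb E\Delta<0$.

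Now add the edge $1\to2$ with $\alpha_{21}=\varepsilon$ and $\beta_{21}=0$. Assumptions 1–3 hold. The conditional mass function of node 2 is bounded by $\mathbb 1_0+\pi_{\lambda_2}$, uniformly in $\varepsilon$. By dominated convergence, $\mathbb E\Delta$ remains negative for all sufficiently small $\varepsilon$. The strong law of large numbers then gives
$$
K^{-1}\{\mathrm{JOBS}(1,2)-\mathrm{JOBS}(2,1)\}\longrightarrow2\,\mathbb E\Delta<0\quad\text{almost surely}.\qquad\blacksquare
$$
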